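\documentclass[11pt,a4paper]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sA}{\mathsf{A}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\OSA}{OSA}

\title{Sharp Conditioning of Orthogonal Self-Attention\\ at Every Scale and Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Orthogonal Self-Attention (OSA) is an attention mechanism for Transformers without skip connections. Zhang and Martens showed that the Jacobian of one OSA head is well-conditioned when its scale parameter $\alpha$ is sufficiently small. We determine the exact worst-case condition number for every input, scale and depth. For a stack of OSA layers with one attention matrix per layer and orthogonal value-output maps, it is $(\tau+\sqrt{1+\tau^2})^2$, where $\tau$ is an explicit sum over the layers. The condition number therefore grows at most quadratically with depth, for any bounded query-key weights. At random initialisation its expectation grows linearly. For a head computed with Newton-Schulz iterations, we give bounds with absolute constants that need no convergence or rank assumption, and we show that order $\log\alpha$ iterations are necessary and sufficient at large $\alpha$. Finally, we show that independently initialised heads give an ill-conditioned multihead layer, and we describe a coupled initialisation that satisfies the sharp bound.
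\end{abstract}

\section{Introduction}

Softmax Transformers depend heavily on their skip connections. Without them, token representations lose rank with depth \citep{dong}, and successful training has required changes to the attention layer or its initialisation \citep{he,ji}. \citet{zm} proposed Orthogonal Self-Attention (OSA) as an alternative. Its attention matrix is the exponential of a skew-symmetric score matrix, so applying it cannot reduce the rank of the representations.

Gradients are harder to control, since the attention matrix depends on the input. The main theorem of \citet[Theorem 4.4]{zm} concerns one head with orthonormal weights and bounded input, computed with Newton-Schulz iterations. Assuming that the singular values of the attention matrix are within $\delta$ of $1$, it bounds the condition number of the Jacobian $J$ by
\begin{equation}\label{eq:old}
\kappa(J)\le\frac{1+\delta+C\alpha}{1-\delta-C\alpha}\qquad\text{when }\delta+C\alpha<1,
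\end{equation}
where $\alpha>0$ scales the scores. The constant $C$ is unspecified, and the one supplied by the proof depends on the number of iterations and on the normalisation constant. The bound is unavailable at larger $\alpha$, and multiplying bounds of this kind over layers gives exponential growth in depth.

To our knowledge, \eqref{eq:old} is the best existing guarantee for OSA. Orthogonal attention based on the Cayley transform was introduced earlier by \citet{brantner}, with the aim of preserving volume. \citet{miglior} use a Cayley construction in graph Transformers and prove orthogonality of a conditional transport Jacobian, whereas we study the total derivative. \citet{sengupta} study orthogonal mixing of residual streams, for which their worst-case gradient bound is exponential in depth at a fixed branch scale. \citet{saratchandran} bound the condition number of a softmax attention layer in terms of its weights.

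In this paper, we show that exact OSA needs no restriction on $\alpha$ and cannot develop exponential ill-conditioning with depth. After a change of frame, the backward passes of all layers conserve one and the same quadratic form. This lets us compare the whole stack with a single $2\times2$ shear, and the resulting bound is attained for every input (Theorem~\ref{thm:main}).

We then treat the Newton-Schulz implementation. We obtain \eqref{eq:old} with $\delta=0$ and an explicit $C$, and we extend it to all $\alpha$ using an optimal order of iterations (Section~\ref{sec:basis}). Lastly, we study random initialisation and multiple heads (Section~\ref{sec:init}). Our results on depth concern attention-only stacks, as does the kernel analysis of \citet{zm}.

\section{Orthogonal Self-Attention}

Let $X\in\R^{N\times d}$ hold $N\ge2$ tokens of dimension $d\ge2$, and let $d_v=d/h$, where $h$ is the number of heads. One head computes
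\[
\OSA(X)=\exp(XCX^\top)\,XW^VW^O,\qquad C=a\tilde W,\qquad a=\frac{\alpha}{\sqrt{d_v}},
\]
where $\tilde W=W^Q(W^K)^\top-W^K(W^Q)^\top$ and $W^Q,W^K,W^V,(W^O)^\top\in\R^{d\times d_v}$. A multihead layer is the sum of its heads.

We call the query-key weights \emph{orthonormal} if $U=[W^Q,W^K]$ has orthonormal columns. This requires $2d_v\le d$, and it gives $\tilde W\tilde W^\top=UU^\top$ and $\norm{C}_2=|a|$. The initialisation of \citet{zm} draws each of $U$, $W^V$ and $(W^O)^\top$ uniformly among matrices with orthonormal columns. As in that work, $\kappa$ denotes the largest singular value divided by the smallest non-zero one. Spaces of matrices carry the Frobenius inner product, and $\norm{\cdot}_2$ is the operator norm.

An \emph{OSA stack} of depth $L$ is the map $X=X_0\mapsto X_L$ defined by
\[
X_l=\exp(X_{l-1}C_lX_{l-1}^\top)\,X_{l-1}W_l,\qquad l=1,\dots,L.
\]
Here the $C_l$ are arbitrary skew-symmetric matrices, $W_1,\dots,W_{L-1}$ are orthogonal, and $W_L\in\R^{d\times d}$ has rank $k\ge1$ with all non-zero singular values equal to $1$. This definition includes:
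\begin{itemize}
\item one head at initialisation, with $L=1$ and $k=d_v$;
\item the OSA-only Transformer with $h=1$ of \citet[Theorem 2.2]{zm};
\item multihead stacks in which the heads of each layer share $C_l$ and $\sum_iW^V_{l,i}W^O_{l,i}$ is orthogonal.
\end{itemize}

\subsection{The Form of the Jacobian}

Let $\hat C_l=(W_1\cdots W_{l-1})C_l(W_1\cdots W_{l-1})^\top$. Define linear operators on $\R^{N\times d}$ by
\[
\cG H=(HX^\top-XH^\top)X,\qquad \cC_lH=H\hat C_l,
\]
and let $g=\sigma_1(X)^2+\sigma_2(X)^2$ be the sum of the two largest squared singular values of $X$. The following theorem expresses the Jacobian through these operators. It is proved in Appendix~\ref{proof:factor}.

\begin{theorem}\label{thm:factor}
The operator $\cG$ is symmetric positive semidefinite with $\norm{\cG}_2=g$, and $\cC_l$ is skew-symmetric with $\norm{\cC_l}_2=\norm{C_l}_2$. The Jacobian of an OSA stack at $X$ is
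\[
J(X)H=A\,(\Phi H)\,W_1\cdots W_L,\qquad \Phi=e^{\cG\cC_L}\cdots e^{\cG\cC_1},
\]
where $A=\exp(X\hat C_1X^\top)\cdots\exp(X\hat C_LX^\top)$ is orthogonal.
\end{theorem}

The proof linearises in a rotating frame, a standard device in mechanics. The important feature here is that every factor contains the same operator $\cG$, which depends only on the input to the stack.

\subsection{Jacobian Analysis}

Write $\lambda(\tau)=\tau+\sqrt{1+\tau^2}$. We can now state our main result, whose proof is in Appendix~\ref{proof:main}.

\begin{theorem}\label{thm:main}
For any OSA stack and any input $X$, let
\[
\tau=\frac{\sigma_1(X)^2+\sigma_2(X)^2}{2}\sum_{l=1}^L\norm{C_l}_2.
\]
Then $J(X)$ has rank $Nk$, and its non-zero singular values lie in $[\lambda(\tau)^{-1},\lambda(\tau)]$. In particular,
\begin{equation}\label{eq:main}
\kappa(J(X))\le\left(\tau+\sqrt{1+\tau^2}\right)^2\le2+4\tau^2.
\end{equation}
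If $k\ge2$ and $2d_v\le d$, then for every $X$, $L$ and $\alpha_1,\dots,\alpha_L$ there is a stack with these scales and orthonormal query-key weights for which the first inequality is an equality.
\end{theorem}

With orthonormal query-key weights and a common scale $\alpha$, we have $\tau=L\tau_1$, where
\[
\tau_1=\frac{|\alpha|\,(\sigma_1(X)^2+\sigma_2(X)^2)}{2\sqrt{d_v}}.
\]
Multiplying even the optimal one-layer bounds would give $\lambda(\tau_1)^{2L}$, while \eqref{eq:main} gives $2+4L^2\tau_1^2$. The upper bound places no constraint on the query-key weights. It therefore continues to hold during training if the value-output maps are kept orthogonal.

\section{Basis Computation}\label{sec:basis}

In this section, we consider one head for which $U$, $W^V$ and $(W^O)^\top$ have orthonormal columns. Let $M=XU$ and $S=XCX^\top$. To obtain a cost linear in $N$, \citet{zm} evaluate the attention matrix as
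\[
Y=I+B\big(\exp(B^\top SB)-I\big)B^\top.
\]
If $B$ has orthonormal columns whose span contains the columns of $M$, then $Y=\exp(S)$. Theorem~\ref{thm:main} thus applies to the function computed by the QR implementation. This gives the result anticipated in \citet[Remark 4.5]{zm}, with no assumption on $M$.

The Newton-Schulz implementation instead takes $B=M_K$, where $K\ge1$, $\epsilon>0$ and
\[
M_0=M/\beta,\qquad \beta=\norm{M}_F+\epsilon,\qquad M_{j+1}=\tfrac12M_j(3I-M_j^\top M_j).
\]
Near rank-deficient $M$, the derivative of $B$ can grow like $(3/2)^K$. The next theorem shows that the Jacobian of the head does not inherit this growth. It is proved in Appendix~\ref{proof:ns}.

\begin{theorem}\label{thm:ns}
Let $J_K(X)$ be the Jacobian of the Newton-Schulz head at $X\neq0$. Set
\[
R=\norm{X}_2,\qquad t=\frac{|\alpha|R^2}{\sqrt{d_v}},\qquad \theta=\min\Big\{1,\Big(\frac23\Big)^K\frac{\beta}{R}\Big\},\qquad \eta=12\,\theta\,t(1+t).
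\]
Then $\rank J_K(X)\le Nd_v$, and the $Nd_v$ largest singular values of $J_K(X)$ lie in
\[
\Big[\frac1{1+4t}-\eta,\ 1+4t+\eta\Big].
\]
If $M$ has full rank, then $J_K(X)$ converges to the Jacobian of the exact head as $K\to\infty$.
\end{theorem}

We have $4t+\eta\le17t$ whenever $t\le1/12$, and $\eta\le1/(2+8t)$ once $K$ is large enough. These observations give the two parts of the following corollary.

\begin{corollary}\label{cor:ns}
\begin{enumerate}
\item[(i)] If $t<1/17$, then $\kappa(J_K(X))\le(1+17t)/(1-17t)$ for all $K\ge1$ and $\epsilon>0$.
\item[(ii)] For any $t$, if $(3/2)^K\ge24\,t(1+t)(1+4t)\beta/R$, then $J_K(X)$ has rank $Nd_v$ and $\kappa(J_K(X))\le1+2(1+4t)^2$.
\end{enumerate}
\end{corollary}

Part (i) is \eqref{eq:old} with $\delta=0$ and $C=17\norm{X}_2^2/\sqrt{d_v}$, without the hypothesis on the attention matrix. In part (ii), we have $t\beta/R\le|a|R(\sqrt{2d_v}R+\epsilon)$. Hence $K=O(\log(2+|\alpha|))$ iterations suffice uniformly over any bounded set of inputs, including rank-deficient ones. This order cannot be reduced, as we prove in Appendix~\ref{proof:nslower}.

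\begin{theorem}\label{thm:nslower}
Let $d_v\ge2$ and $\alpha\ge12\pi\sqrt{d_v}\,(9/4)^K/\epsilon^2$. There are weights as above and an input with $\norm{X}_2\le12\epsilon$ such that $\rank J_K(X)<Nd_v$.
\end{theorem}

\section{Initialisation for OSA}\label{sec:init}

We return to the exact exponential and consider how the weights should be sampled.

\subsection{Query-Key and $\alpha$ Initialisation}

The worst case in Theorem~\ref{thm:main} occurs when all layers shear in the same direction. Independent query-key weights produce cancellation, which reduces the growth from quadratic to linear. The proof, in Appendix~\ref{proof:random}, combines Theorem~\ref{thm:factor} with a martingale decomposition of \citet{np}.

\begin{theorem}\label{thm:random}
Fix $X$, $\alpha$ and $W_1,\dots,W_L$, and let $2d_v\le d$. Draw the matrices $[W_l^Q,W_l^K]$ independently and uniformly with orthonormal columns. For $p\in(0,1)$, with probability at least $1-p$,
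\[
\kappa(J(X))\le\Big(1+14\,\tau_1\sqrt{L\log(4Nd/p)}\Big)^2.
\]
If $k=d$ and $\tau_1>0$, then $cL\le\E\,\kappa(J(X))\le c'L$ for constants $c,c'>0$ that do not depend on $L$.
\end{theorem}

Thus, for a fixed input, taking $\alpha$ to be a small multiple of $L^{-1/2}$ keeps the condition number close to $1$ with high probability at any depth.

\subsection{Value-Output Initialisation for Multiple Heads}

A sum of well-conditioned heads need not be well-conditioned. In fact, applying the single-head initialisation independently to each head gives a condition number of order at least $\sqrt d$ as $\alpha\to0$. The proof is in Appendix~\ref{proof:indep}.

\begin{theorem}\label{thm:indep}
Let $h\ge2$, and draw all $W_i^V$ and $(W_i^O)^\top$ independently and uniformly with orthonormal columns. At $\alpha=0$, the Jacobian $J$ of the multihead layer is almost surely invertible, and for every $x>0$,
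\[
\mathbb P(\kappa(J)\le x)\le\frac{4x^2}{d}+\frac8{d^2}.
\]
\end{theorem}

We can avoid this by cutting the value weights from one orthogonal matrix and the output weights from another. The following bounds cover all $Nd$ singular values of the layer, and are proved in Appendix~\ref{proof:multi}.

\begin{theorem}\label{thm:multi}
Consider a multihead layer with a common scale $\alpha$ and orthonormal query-key weights in each head. Suppose that $[W_1^V,\dots,W_h^V]$ and $[(W_1^O)^\top,\dots,(W_h^O)^\top]$ are orthogonal.
\begin{enumerate}
\item[(i)] All singular values of the Jacobian lie in $[1-2\rho\tau_1,1+2\rho\tau_1]$, where $\rho^2=\norm{\sum_i\tilde W_i\tilde W_i^\top}_2$.
\item[(ii)] Suppose the heads are partitioned into groups, and the heads in each group share query-key weights whose columns lie in the span of that group's value weights. Then, for every $\alpha$, all singular values lie in $[\lambda(\tau_1)^{-1},\lambda(\tau_1)]$.
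\end{enumerate}
\end{theorem}

In (i), taking $W_i^Q$ and $W_i^K$ to be the $i$-th and $(i+1)$-th blocks of an orthogonal matrix, cyclically, gives $\rho=\sqrt2$ for every $h\ge2$. For (ii), we can pair the heads and use the two value matrices of a pair as its query and key matrices. If $h$ is odd, the remaining head joins any pair.

\section{Conclusion}

We have determined the worst-case conditioning of OSA stacks for every input, scale and depth, and the order of its growth with depth at random initialisation. We have also removed the convergence hypothesis from the analysis of the Newton-Schulz head. Our depth results assume exact exponentials, one attention matrix per layer and no MLP blocks. Whether polynomial growth survives with MLPs or unrelated heads remains open, and we have not tested the proposed initialisations in training.

\begin{small}
\begin{thebibliography}{99}
\bibitem[Andersson et~al.(2016)]{acp} F.~Andersson, M.~Carlsson and K.-M.~Perfekt. Operator-Lipschitz estimates for the singular value functional calculus. \emph{Proc. Amer. Math. Soc.} 144, 2016.
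\bibitem[Bhatia(1997)]{bhatia} R.~Bhatia. \emph{Matrix Analysis}. Springer, 1997.
\bibitem[Brantner et~al.(2023)]{brantner} B.~Brantner, G.~de~Romemont, M.~Kraus and Z.~Li. Volume-preserving transformers for learning time series data with structure. arXiv:2312.11166.
\bibitem[Celledoni and Iserles(2000)]{ci} E.~Celledoni and A.~Iserles. Approximating the exponential from a Lie algebra to a Lie group. \emph{Math. Comp.} 69, 2000.
\bibitem[Dong et~al.(2021)]{dong} Y.~Dong, J.-B.~Cordonnier and A.~Loukas. Attention is not all you need: pure attention loses rank doubly exponentially with depth. \emph{ICML}, 2021.
\bibitem[Gordin(1969)]{gordin} M.~I.~Gordin. The central limit theorem for stationary processes. \emph{Dokl. Akad. Nauk SSSR} 188, 1969.
\bibitem[He et~al.(2023)]{he} B.~He, J.~Martens, G.~Zhang, A.~Botev, A.~Brock, S.~L.~Smith and Y.~W.~Teh. Deep transformers without shortcuts: modifying self-attention for faithful signal propagation. arXiv:2302.10322.
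\bibitem[Ji et~al.(2025)]{ji} Y.~Ji et~al. Cutting the skip: training residual-free transformers. Preprint, 2025.
\bibitem[Miglior et~al.(2026)]{miglior} L.~Miglior, A.~Gravina and D.~Bacciu. Stable transformers for graph generation. arXiv:2609.39739.
\bibitem[Naor and Peres(2008)]{np} A.~Naor and Y.~Peres. Embeddings of discrete groups and the speed of random walks. \emph{Int. Math. Res. Not.}, 2008.
\bibitem[Noferini(2017)]{noferini} V.~Noferini. A formula for the Fr\'echet derivative of a generalized matrix function. \emph{SIAM J. Matrix Anal. Appl.} 38, 2017.
\bibitem[Saratchandran and Lucey(2026)]{saratchandran} H.~Saratchandran and S.~Lucey. Conditioned initialization for attention. arXiv:2609.07086.
\bibitem[Sengupta et~al.(2026)]{sengupta} B.~Sengupta, J.~Wang and L.~Brunswic. JPmHC: dynamical isometry via orthogonal hyper-connections. arXiv:2602.18308.
\bibitem[Tropp(2012)]{tropp} J.~A.~Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12:389--434, 2012.
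\bibitem[Zhang and Martens(2026)]{zm} L.~Zhang and J.~Martens. Orthogonal self-attention. arXiv:2602.05996.
\end{thebibliography}
\end{small}

\appendix
\section{Proofs}

We write $DF(X)[H]$ for the derivative of $F$ at $X$ in the direction $H$, and we set $\varphi(z)=\int_0^1e^{sz}\,ds=\sum_{n\ge1}z^{n-1}/n!$. We use the standard formula
\begin{equation}\label{eq:dexp}
D\exp(S)[E]=\int_0^1e^{(1-s)S}Ee^{sS}\,ds.
\end{equation}
For skew-symmetric $S$ and $S'$, the exponentials are orthogonal. It follows that $\norm{\varphi(S)}_2\le1$ and
\begin{equation}\label{eq:expbounds}
\begin{gathered}
\norm{e^S-e^{S'}}_2\le\norm{S-S'}_2,\qquad \norm{D\exp(S)[E]}_F\le\norm{E}_F,\\
\norm{D\exp(S)[E]-D\exp(S')[E]}_F\le\norm{S-S'}_2\norm{E}_F.
\end{gathered}
\end{equation}
The first bound comes from integrating \eqref{eq:dexp} along the segment from $S$ to $S'$. The third comes from applying the first to both exponentials in \eqref{eq:dexp}.

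\subsection{Proof of Theorem \ref{thm:factor}}\label{proof:factor}
\begin{proof}
The claims about $\cC_l$ are immediate. Consider the map $\Omega\mapsto\sqrt2\,\Omega X$ on skew-symmetric $N\times N$ matrices. Its adjoint is $H\mapsto(HX^\top-XH^\top)/\sqrt2$, so $\cG$ is this map composed with its adjoint. In a basis of left singular vectors of $X$, with the singular values padded by zeros,
\[
\norm{\sqrt2\,\Omega X}_F^2=2\sum_{i<j}(\sigma_i^2+\sigma_j^2)\Omega_{ij}^2,\qquad \norm{\Omega}_F^2=2\sum_{i<j}\Omega_{ij}^2.
\]
Hence $\cG\succeq0$ and $\norm{\cG}_2=g$.

Next, consider one layer $F_C(X)=e^SX$ with $S=XCX^\top$, and let $\cC H=HC$. The derivative of $S$ is $E(H)=HCX^\top+XCH^\top$. Direct calculation gives
\[
E(H)X=\cG\cC H,\qquad E(\Omega X)=\Omega S-S\Omega\quad\text{for skew-symmetric }\Omega.
\]
Define the skew-symmetric matrices $\Omega_s(H)=\int_0^se^{-uS}E(H)e^{uS}\,du$ and put $H_s=H+\Omega_s(H)X$. The fundamental theorem of calculus gives
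\[
\Omega_s(H)S-S\Omega_s(H)=e^{-sS}E(H)e^{sS}-E(H),
\]
so $E(H_s)=e^{-sS}E(H)e^{sS}$. Therefore $\frac{d}{ds}H_s=E(H_s)X=\cG\cC H_s$, which means that
\begin{equation}\label{eq:flow}
e^{s\cG\cC}H=H+\Omega_s(H)X\qquad(s\in\R).
\end{equation}
By \eqref{eq:dexp} and the product rule,
\begin{equation}\label{eq:one}
DF_C(X)[H]=e^S\big(H+\Omega_1(H)X\big)=e^S\big(e^{\cG\cC}H\big).
\end{equation}

For orthogonal $W$, we have $F_C(XW)=F_{WCW^\top}(X)W$. Hence
\[
X_L=(F_{\hat C_L}\circ\cdots\circ F_{\hat C_1})(X)\,W_1\cdots W_L.
\]
For orthogonal $P$, we also have $F_C(PX)=PF_C(X)$, and so $DF_C(PX)[PH]=P\,DF_C(X)[H]$. Suppose that the composition of the first $l-1$ maps has value $PX$ and derivative $H\mapsto P(\Phi'H)$ at $X$. By \eqref{eq:one}, the composition of the first $l$ maps has value $Pe^{X\hat C_lX^\top}X$ and derivative $H\mapsto Pe^{X\hat C_lX^\top}(e^{\cG\cC_l}\Phi'H)$. The theorem follows by induction.
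\end{proof}

We record a consequence for later use. With $\cR=\cG^{1/2}$, comparing power series gives
\begin{equation}\label{eq:series}
e^{\cG\cC}=I+\cR\,\varphi(\cR\cC\cR)\,\cR\cC,\qquad e^{\cG\cC}\cR=\cR\,e^{\cR\cC\cR}.
\end{equation}

\subsection{Proof of Theorem \ref{thm:main}}\label{proof:main}

The shear $\left(\begin{smallmatrix}1&2\tau\\0&1\end{smallmatrix}\right)$ has determinant $1$ and squared Frobenius norm $2+4\tau^2$. Its singular values are therefore $\lambda(\tau)^{\pm1}$, and $\lambda(\tau)^2\le2+4\tau^2$. The following lemma compares $\Phi$ with this matrix.

\begin{lemma}\label{lem:shear}
On a Euclidean space, let $0\preceq\cG\preceq gI$ and let $\cC_1,\dots,\cC_L$ be skew-symmetric. If $2\tau=g\sum_l\norm{\cC_l}_2$, then $\norm{e^{\cC_L\cG}\cdots e^{\cC_1\cG}}_2\le\lambda(\tau)$.
\end{lemma}
\begin{proof}
We may assume $g>0$. The product maps $y(0)$ to $y(L)$, where $y'=\cC(s)\cG y$ and $\cC(s)=\cC_l$ on $(l-1,l)$. Since
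\[
\frac{d}{ds}\langle y,\cG y\rangle=2\langle\cG y,\cC(s)\cG y\rangle=0,
\]
the number $v=(\langle y,\cG y\rangle/g)^{1/2}$ is constant on $[0,L]$. As $v\le\norm{y}$, we can write $\norm{y(s)}^2=u(s)^2+v^2$ with $u(s)\ge0$.

By skew-symmetry, only the component of $\cG y$ orthogonal to $y$ contributes to $\langle y,\cC(s)\cG y\rangle$. Moreover, $\norm{\cG y}^2\le g\langle y,\cG y\rangle=g^2v^2$. Thus
\begin{align*}
\tfrac12(u^2)'=\langle y,\cC(s)\cG y\rangle
&\le\norm{\cC(s)}_2\sqrt{\norm{y}^2\norm{\cG y}^2-\langle y,\cG y\rangle^2}\\
&\le\norm{\cC(s)}_2\sqrt{(u^2+v^2)g^2v^2-g^2v^4}=g\norm{\cC(s)}_2\,uv.
\end{align*}
For every $\zeta>0$, this gives $(\sqrt{u^2+\zeta})'\le g\norm{\cC(s)}_2v$. Integrating and letting $\zeta\to0$ yields $u(L)\le u(0)+2\tau v$. Consequently,
\[
\norm{y(L)}^2\le(u(0)+2\tau v)^2+v^2\le\lambda(\tau)^2(u(0)^2+v^2)=\lambda(\tau)^2\norm{y(0)}^2.\qedhere
\]
\end{proof}

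\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $\lambda=\lambda(\tau)$. Lemma~\ref{lem:shear} applies to both
\[
\Phi^\top=e^{-\cC_1\cG}\cdots e^{-\cC_L\cG}\qquad\text{and}\qquad(\Phi^\top)^{-1}=e^{\cC_L\cG}\cdots e^{\cC_1\cG}.
\]
Hence $\lambda^{-2}I\preceq\Phi\Phi^\top\preceq\lambda^2I$. By Theorem~\ref{thm:factor}, $J=\Pi\Phi$, where $\Pi H=AHW_1\cdots W_L$. The operator $\Pi\Pi^\top$ is an orthogonal projection of rank $Nk$, and
\[
\lambda^{-2}\Pi\Pi^\top\preceq JJ^\top\preceq\lambda^2\Pi\Pi^\top.
\]
This proves the statements about the rank and the singular values.

For equality, we may assume $X\ne0$. Choose orthonormal pairs $u_1,u_2$ and $v_1,v_2$ with $Xv_i=\sigma_iu_i$ and $X^\top u_i=\sigma_iv_i$. Choose orthonormal query-key weights such that the first columns of $W^Q$ and $W^K$ are $v_1$ and $v_2$. Then $v_1^\top\tilde W=v_2^\top$ and $v_2^\top\tilde W=-v_1^\top$. Use these weights in every layer, exchanging $W^Q$ and $W^K$ when $\alpha_l<0$. Take $W_l=I$ for $l<L$, and let $W_L$ be the orthogonal projection onto a $k$-dimensional subspace containing $v_1,v_2$.

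With $\mathcal WH=H\tilde W$, we now have $\Phi=\exp((2\tau/g)\cG\mathcal W)$. The matrices
\[
H_1=\sigma_2u_1v_2^\top-\sigma_1u_2v_1^\top,\qquad H_2=\sigma_2u_1v_1^\top+\sigma_1u_2v_2^\top
\]
are orthogonal to each other, both have norm $\sqrt g$, and they satisfy
\[
\mathcal WH_1=-H_2,\qquad\mathcal WH_2=H_1,\qquad\cG H_1=gH_1,\qquad\cG H_2=0.
\]
Their span is therefore invariant under $\Phi$ and $\Phi^\top$, with $\Phi H_1=H_1$ and $\Phi H_2=H_2+2\tau H_1$. Also $\Pi^\top\Pi H_i=H_iW_L=H_i$. So the span is invariant under $J^\top J$, which has eigenvalues $\lambda^2$ and $\lambda^{-2}$ on it.
\end{proof}

\subsection{Proof of Theorem \ref{thm:ns}}\label{proof:ns}

Let $\nu(y)=y(3-y^2)/2$ and let $f$ be its $K$-fold iterate. If $M=\sum_is_iu_iv_i^\top$ is a singular value decomposition and $x_i=s_i/\beta$, then $B=\sum_if(x_i)u_iv_i^\top$. The function $\nu$ and its iterates are strictly increasing and concave on $[0,1]$, and fix $0$ and $1$. We need two lemmas.

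\begin{lemma}\label{lem:scalar}
Let $q_1=f^2$ and $q_2=f\sqrt{1-f^2}$. For $x\in[0,1)$,
\[
|xq_1'(x)|\le1,\qquad|xq_2'(x)|\le\sqrt3,\qquad x\sqrt{1-f(x)^2}\le(2/3)^Kf(x).
\]
For fixed $x\in(0,1)$, we have $q_1(x)\to1$ and $q_1'(x)\to0$ as $K\to\infty$.
\end{lemma}
\begin{proof}
Let $y$ be the $(K-1)$-th iterate of $x$, and put $w=y^2$. Concavity gives $x\,dy/dx\le y$. Hence
\[
0\le xf'(x)\le\tfrac32y(1-w),\qquad 1-f(x)^2=\tfrac14(1-w)^2(4-w).
\]
The maximum of $w(1-w)(3-w)$ on $[0,1]$ is $(14\sqrt7-20)/27<2/3$. It follows that
\[
|xq_1'|\le\tfrac32w(1-w)(3-w)\le1,\qquad |xq_2'|\le\frac{xf'}{\sqrt{1-f^2}}\le\frac{3y}{\sqrt{4-w}}\le\sqrt3.
\]
Replacing any $y\in[0,1)$ by $\nu(y)$ multiplies $y/\sqrt{1-y^2}$ by $(3-w)/\sqrt{(1-w)(4-w)}$. This factor is at least $3/2$, because $21w\ge5w^2$. After $K$ steps we obtain $f/\sqrt{1-f^2}\ge(3/2)^Kx$, which is the third bound. In particular, $f(x)$ and $w$ tend to $1$ for $x>0$, and the limits follow.
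\end{proof}

The next lemma adapts known derivative estimates for functions of singular values \citep{acp,noferini} to the input-dependent normalisation $\beta$.

\begin{lemma}\label{lem:svf}
Let $q\in C^1[0,1)$ satisfy $|q(x)|\le c_0$ and $|xq'(x)|\le c_1$. Then $Z_q(M)=\sum_is_iq(x_i)u_iv_i^\top$ is differentiable at every $M\ne0$, and $\norm{DZ_q(M)}_2\le c_0+c_1$. If $M$ has full rank, then $DZ_{q_1}(M)\to I$ as $K\to\infty$.
\end{lemma}
\begin{proof}
The function $\psi(x)=xq(|x|)$ is odd and $C^1$ on $(-1,1)$, with $|\psi'|\le c_0+c_1$. The matrix $Z_q(M)$ is the upper right block of $\beta\psi\big(\beta^{-1}\left(\begin{smallmatrix}0&M\\M^\top&0\end{smallmatrix}\right)\big)$.

The Daleckii-Krein theorem \citep[Theorem V.3.3]{bhatia} states that a $C^1$ function of a symmetric matrix is differentiable. In an eigenbasis, its derivative multiplies each entry by the divided difference of the function at the corresponding eigenvalues. Here the eigenvalues are $\pm x_i$, with eigenvectors $(u_i,\pm v_i)/\sqrt2$, and possibly additional zeros.

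Let $m=\min(N,2d_v)$ and complete the singular vectors to orthonormal bases. If $\beta$ is held fixed, the derivative is diagonal in the following orthogonal basis:
\[
\begin{array}{ll}
\text{basis element}&\text{multiplier}\\[2pt]
u_iv_i^\top\quad(i\le m)&\psi'(x_i)\\
u_iv_j^\top\pm u_jv_i^\top\quad(i<j\le m)&(\psi(x_i)\mp\psi(x_j))/(x_i\mp x_j)\\
u_iv_j^\top\text{ or }u_jv_i^\top\quad(i\le m<j)\qquad&\psi(x_i)/x_i.
\end{array}
\]
Quotients with zero denominator are read as derivatives. Every multiplier has absolute value at most $c_0+c_1$.

Let $x=(x_i)_{i\le m}$, so that $0<\norm{x}<1$. The variation of $\beta$ is $\sum_ix_i\,u_i^\top Hv_i/\norm{x}$, and the derivative of $Z_q$ with respect to $\beta$ is $-\sum_ix_i^2q'(x_i)u_iv_i^\top$. Allowing $\beta$ to vary thus changes only the block spanned by the $u_iv_i^\top$, which becomes
\[
\diag(q(x_i))+\diag(x_iq'(x_i))\big(I-xx^\top/\norm{x}\big).
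\]
The last factor has norm at most $1$, so this block also has norm at most $c_0+c_1$. If every $x_i$ is positive, these formulae and Lemma~\ref{lem:scalar} give the stated limit.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ns}]
Let $\mathcal J$ be the derivative of $X\mapsto YX$. We obtain $J_K$ by composing $\mathcal J$ with the partial isometry $H\mapsto HW^VW^O$ of rank $Nd_v$. It is therefore enough to bound all singular values of $\mathcal J$. If $M=0$, then $\mathcal J=I$, since $Y-I=O(\norm{M}_2^2)$. We assume from now on that $M\ne0$.

\emph{Step 1: $Y$ is a block of an exact attention matrix.} Let $\Gamma=\left(\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\right)$, so that $S=aM\Gamma M^\top$. For any matrix $Z$ with $2d_v$ columns, the power series gives the standard low-rank identity \citep[cf.][]{ci}
\begin{equation}\label{eq:lowrank}
\sA(Z):=\exp(aZ\Gamma Z^\top)=I+aZ\,\varphi(a\Gamma Z^\top Z)\,\Gamma Z^\top.
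\end{equation}
Put $Z_j=Z_{q_j}(M)$, $\hat Z=\binom{Z_1}{Z_2}$ and $\hat M=\binom{M}{0}$, where the last two matrices have $2N$ rows. Then $Z_1=BB^\top M$ and $\hat Z^\top\hat Z=M^\top BB^\top M$. Applying \eqref{eq:lowrank} to $B^\top M$ gives
\[
Y=I+aZ_1\,\varphi(a\Gamma\hat Z^\top\hat Z)\,\Gamma Z_1^\top,
\]
which is the upper left block of $\sA(\hat Z)$. We have $\norm{\hat Z}_2\le\norm{M}_2\le R$. The two lemmas give
\begin{gather*}
\norm{Z_1-M}_2\le\norm{\hat Z-\hat M}_2=\max_is_i\sqrt{1-f(x_i)^2}\le\theta R,\\
\norm{DZ_1}_2\le2,\qquad\norm{D\hat Z}_2\le\sqrt{4+(1/2+\sqrt3)^2}<3.
\end{gather*}

\emph{Step 2: approximating $\mathcal J$.} The exponents in $\sA(\hat Z)$ and $\sA(\hat M)$ differ in operator norm by at most $2t\theta$. By \eqref{eq:expbounds}, we have $\norm{Y-e^S}_2\le2t\theta$ and, for any direction $V$,
\[
\norm{D\sA(\hat Z)[V]-D\sA(\hat M)[V]}_F\le\big(2|a|\theta R+2t\theta\cdot2|a|R\big)\norm{V}_F.
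\]
The exponent in $\sA(\hat M)$ is block diagonal. So the upper left block of $D\sA(\hat M)[V]$ is $D\sA(M)[V_1]$, where $V_1$ is the upper half of $V$.

Define $\cD H=DZ_1(M)[HU]\,U^\top$ and $\cT_\pm=e^{\pm\cG\cC}-I$. Take $V=D\hat Z(M)[HU]$, so that $\norm{V}_F\le3\norm{H}_F$ and $V_1=(\cD H)U$. By \eqref{eq:one}, $D\sA(M)[V_1]X=e^S(\cT_+\cD H)$. Since $\mathcal JH=YH+DY[H]X$, we obtain
\begin{equation}\label{eq:approx}
\norm{\mathcal JH-e^S(H+\cT_+\cD H)}_F\le\big(2t\theta+6t\theta(1+2t)\big)\norm{H}_F=\theta t(8+12t)\norm{H}_F.
\end{equation}

\emph{Step 3: an approximate inverse.} By \eqref{eq:flow}, $\cT_\pm H=\Omega_{\pm1}(H)X$, and
\[
\norm{\Omega_{\pm1}(H)}_F\le2|a|R\norm{HU}_F,\qquad\norm{\cT_\pm H}_F\le2t\norm{HU}_F.
\]
As $\norm{\cD}_2\le2$, it follows that $\norm{I+\cT_\pm\cD}_2\le1+4t$.

For skew-symmetric $\Omega$, differentiating $Z_1(e^{s\Omega}M)=e^{s\Omega}Z_1(M)$ gives $DZ_1(M)[\Omega M]=\Omega Z_1$. Hence $\big((\cD-I)(\Omega X)\big)U=\Omega(Z_1-M)$. Taking $\Omega=\Omega_1(\cD H)$ shows that
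\[
\norm{\cT_-(\cD-I)\cT_+\cD}_2\le2t\cdot\theta R\cdot2|a|R\cdot2=8t^2\theta.
\]
Since $\cT_++\cT_-+\cT_-\cT_+=0$, we have
\[
(I+\cT_-\cD)(I+\cT_+\cD)=I+\cT_-(\cD-I)\cT_+\cD.
\]
Therefore
\[
\sigma_{\min}(I+\cT_+\cD)\ge\frac{1-8t^2\theta}{1+4t}\ge\frac1{1+4t}-2t\theta.
\]
Together with \eqref{eq:approx} and $\theta t(10+12t)\le\eta$, these estimates give the stated interval.

Finally, $\theta\to0$ as $K\to\infty$. If $M$ has full rank, then $\cD H\to HUU^\top$ by Lemma~\ref{lem:svf}, and so $\cT_+\cD\to\cT_+$. Equations \eqref{eq:approx} and \eqref{eq:one} then give convergence to the exact Jacobian.
\end{proof}

\subsection{Proof of Theorem \ref{thm:nslower}}\label{proof:nslower}
\begin{proof}
Let $v_1,v_2$ be the first columns of $W^Q,W^K$, and let $P$ be the orthogonal projection onto their span. Choose $W^V$ with range containing this span, and set $W^O=(W^V)^\top$. We will find a critical point of $\chi(X)=\norm{YXP}_F^2$ at which $\chi>0$. At such a point, $0=\nabla\chi=2J_K^\top(YXP)$. The non-zero matrix $YXP$ lies in the $Nd_v$-dimensional space $\{HW^VW^O:H\in\R^{N\times d}\}$, which contains the range of $J_K$. This forces $\rank J_K<Nd_v$.

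Fix orthonormal $u_1,u_2\in\R^N$ and let $X_r=r(u_1v_1^\top+u_2v_2^\top)$. Define
\[
b(r)=f\Big(\frac{r}{\sqrt2r+\epsilon}\Big),\qquad\omega(r)=a\,b(r)^2r^2.
\]
The function $b$ is increasing and concave with $b(0)=0$, so $b(r)/r$ is non-increasing. On the span of $u_1,u_2$, the matrix $Y$ is $(1-b^2)I$ plus $b^2$ times a rotation through the angle $\omega$. Thus $\chi(X_r)=2\mu(r)^2$, where $\mu(r)=r|1-b^2+b^2e^{i\omega}|$.

Let $f(x_0)=1/\sqrt2$. Lemma~\ref{lem:scalar} and the bound $f(x)\le(3/2)^Kx$ give $(2/3)^K/\sqrt2\le x_0\le2/3$. Then $r_0=\epsilon x_0/(1-\sqrt2x_0)$ satisfies
\[
\epsilon x_0\le r_0\le12\epsilon,\qquad b(r_0)^2=\tfrac12,\qquad\omega(r_0)\ge\tfrac14a\epsilon^2(4/9)^K\ge3\pi.
\]
Choose $r_1\le r_0$ so that $\omega(r_1)$ is the largest odd multiple of $\pi$ not exceeding $\omega(r_0)$. Choose $r_2<r_1$ with $\omega(r_2)=\omega(r_1)-\pi$. The monotonicity of $b(r)/r$ and of $b$ gives
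\[
\frac{b(r_1)^4}{b(r_0)^4}\ge\frac{\omega(r_1)}{\omega(r_0)}\ge\frac35,\qquad\frac{r_2^2}{r_1^2}\ge\frac{\omega(r_2)}{\omega(r_1)}\ge\frac23.
\]
Hence $\mu(r_1)=r_1(1-2b(r_1)^2)<r_1/4<r_2=\mu(r_2)$. Since $\mu(0)=0$, the function $\mu$ has a positive local maximum at some $r_*\in(0,r_1)$.

It remains to show that $\nabla\chi(X_r)$ is a multiple of $X_r$. We have $Y=I+\sum_{n\ge1}(BB^\top S)^nBB^\top/n!$, and $BB^\top$ is a function of $MM^\top$. It follows that $\chi$ is invariant under left multiplication by orthogonal matrices. It is also invariant under right multiplication by a rotation of the span of $v_1,v_2$ extended by $\pm I$ on the complement, since these matrices commute with $\tilde W$, $UU^\top$ and $P$.

The gradient at $X_r$ is fixed by each of these symmetries that fixes $X_r$. Sign changes on the two complements show that it lies in the span of the $u_iv_j^\top$ with $i,j\le2$. Simultaneous rotations of the two planes show that it lies in the span of $X_r$ and $\Omega X_r$, where $\Omega=u_1u_2^\top-u_2u_1^\top$. Left invariance makes it orthogonal to $\Omega X_r$, so it is a multiple of $X_r$. Therefore $\nabla\chi(X_{r_*})=0$.
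\end{proof}

\subsection{Proof of Theorem \ref{thm:random}}\label{proof:random}

We use the matrix Azuma inequality \citep[Theorem 7.1]{tropp}, applied to symmetric dilations. It states that a sum of $L$ martingale differences in $\R^{n\times n}$, each of operator norm at most $c$, has operator norm at least $s$ with probability at most $2n\exp(-s^2/(8Lc^2))$.

\begin{proof}
We may assume $\tau_1>0$. By orthogonal invariance, the $\cC_l$ are independent and identically distributed. Their law is symmetric under negation, as one sees by exchanging $W^Q$ and $W^K$. Reverse their labels so that $\Phi=e^{\cG\cC_1}\cdots e^{\cG\cC_L}$, and define
\[
O_l=e^{\cR\cC_l\cR},\qquad b_l^\pm=\pm\varphi(\pm\cR\cC_l\cR)\,\cR\cC_l,\qquad P_l=O_1\cdots O_l,\qquad P_0=I.
\]
The $O_l$ are orthogonal, $b_l^+=-O_lb_l^-$, and $\norm{b_l^\pm}_2\le\gamma:=|a|\sqrt g$. Both $b_l^+$ and $b_l^-$ have the same mean $\bar b$. Induction using \eqref{eq:series} gives $\Phi\cR=\cR P_L$ and
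\begin{equation}\label{eq:cocycle}
\Phi=I+\cR T,\qquad\Phi^{-1}=I-\cR P_L^{-1}T,\qquad\text{where }T=\sum_{l=1}^LP_{l-1}b_l^+.
\end{equation}

\emph{Upper bound.} Following the proof of \citet[Theorem 2.1]{np}, we write
\[
2T=\sum_lP_{l-1}(b_l^+-\bar b)-P_L\sum_l(O_{l+1}\cdots O_L)^{-1}(b_l^--\bar b)+(I-P_L)\bar b.
\]
The first sum consists of martingale differences in increasing order of $l$, and the second in decreasing order. Each difference has norm at most $2\gamma$. With probability at least $1-p$, both sums therefore have norm at most $\gamma\sqrt{32L\log(4Nd/p)}$. Since $\norm{\cR}_2\gamma=2\tau_1$, equation \eqref{eq:cocycle} gives
\[
\norm{\Phi^{\pm1}-I}_2\le2\tau_1\Big(1+\sqrt{32L\log(4Nd/p)}\Big)\le14\,\tau_1\sqrt{L\log(4Nd/p)}.
\]
As in Appendix~\ref{proof:main}, $\kappa(J)\le\norm{\Phi}_2\norm{\Phi^{-1}}_2$, with equality when $k=d$. This proves the tail bound. Integrating over $p$ gives $\E\,\kappa(J)\le c'L$.

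\emph{Lower bound.} We use a martingale approximation in the manner of \citet{gordin}. The operator $\bar O=\E O_1$ is symmetric, because $O_1$ and $O_1^\top$ have the same law. If $\bar Oz=z$, then $\E\norm{O_1z-z}^2=0$. In that case $z^\top b_1^+=-z^\top b_1^-$ almost surely, so $z^\top\bar b=0$. Hence $\bar b=(I-\bar O)w$ for some deterministic operator $w$.

The operators $\tilde b_l=b_l^+-(I-O_l)w$ have mean zero, and
\begin{equation}\label{eq:gordin}
T=\sum_lP_{l-1}\tilde b_l+(I-P_L)w.
\end{equation}
Suppose that $\tilde b_1=0$ almost surely. By continuity, it then vanishes for all orthonormal query-key weights. Equations \eqref{eq:cocycle} and \eqref{eq:gordin} would bound $\norm{\Phi}_2$ uniformly over all such weights and all $L$. This contradicts the equality case of Theorem~\ref{thm:main}, in which $\norm{\Phi}_2=\lambda(L\tau_1)$.

Thus $\xi=\E\norm{\tilde b_1}_F^2$ is positive. Orthogonality of martingale differences in \eqref{eq:gordin} gives $\E\norm{T}_F^2\ge L\xi/2-4\norm{w}_F^2$.

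Let $r$ be the least positive eigenvalue of $\cR$. The ranges of $T$ and $P_L^{-1}T$ lie in the range of $\cR$, so $\norm{\Phi^{\pm1}-I}_2\ge r\norm{T}_2$. Each $\cG\cC_l$ has trace zero, so $\det\Phi=1$ and $\norm{\Phi^{\pm1}}_2\ge1$. It follows that $2\norm{\Phi^{\pm1}}_2\ge r\norm{T}_2$. For $k=d$, we conclude that
\[
\E\,\kappa(J)\ge\max\Big\{1,\ \frac{r^2}{4Nd}\Big(\frac{L\xi}{2}-4\norm{w}_F^2\Big)\Big\}\ge cL
\]
for some $c>0$ independent of $L$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:indep}}\label{proof:indep}

In this proof and the next, write $V_i=W_i^V$ and $O_i=W_i^O$. Let $V=[V_1,\dots,V_h]$ and let $O$ be the vertical concatenation of the $O_i$.

\begin{proof}
At $\alpha=0$, the layer is $X\mapsto XVO$, so $\kappa(J)=\kappa(VO)$. Given all preceding columns, a column of $V$ is uniform on the unit sphere orthogonal to the preceding columns of its own head. It almost surely avoids any fixed proper subspace containing those columns. Hence $V$ is almost surely invertible, and the same holds for $O$.

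Let $v$ be the last column of $V$, and let $z$ be a unit normal to the other $d-1$ columns. Given those columns, $v$ is uniform on the sphere of a $(d-d_v+1)$-dimensional space containing $z$. Since the rows of $O$ are unit vectors, $\norm{z^\top VO}=|z^\top v|$. Therefore
\[
\E\,\sigma_{\min}(VO)^2\le\frac1{d-d_v+1}\le\frac2d.
\]

Next, $\norm{VO}_F^2=d+2\sum_{i<j}\langle V_i^\top V_j,O_iO_j^\top\rangle$. By invariance under sign changes of columns, the entries of $V_i^\top V_j$ are centred and uncorrelated, and each has variance $1/d$. The same is true of the independent matrix $O_iO_j^\top$. Each inner product thus has mean zero and variance $d_v^2/d^2=h^{-2}$. Changing the sign of one $V_i$ shows that distinct inner products are uncorrelated. So $\norm{VO}_F^2$ has mean $d$ and variance at most $2$.

By Chebyshev's inequality, $\sigma_{\max}(VO)^2\ge\norm{VO}_F^2/d\ge1/2$ except with probability $8/d^2$. When this inequality holds, $\kappa(VO)\le x$ implies $\sigma_{\min}(VO)^2\ge1/(2x^2)$. By Markov's inequality, the latter event has probability at most $4x^2/d$.
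\end{proof}

\subsection{Proof of Theorem \ref{thm:multi}}\label{proof:multi}
\begin{proof}
(i) Let $\cC_iH=aH\tilde W_i$ and $\cT_i=e^{\cG\cC_i}-I$, and let $A_i$ be the attention matrix of head $i$. By \eqref{eq:one}, $JH=\sum_iA_i(H+\cT_iH)V_iO_i$. Since $O$, $V$ and the $A_i$ are orthogonal,
\[
\norm{JH}_F^2=\sum_i\norm{(H+\cT_iH)V_i}_F^2,\qquad\norm{H}_F^2=\sum_i\norm{HV_i}_F^2.
\]
Equation \eqref{eq:series} gives $\norm{\cT_iH}_F\le2\tau_1\norm{H\tilde W_i}_F$. By the triangle inequality,
\[
\big|\norm{JH}_F-\norm{H}_F\big|\le2\tau_1\Big(\sum_i\norm{H\tilde W_i}_F^2\Big)^{1/2}\le2\rho\tau_1\norm{H}_F.
\]

(ii) For the $j$-th group, let $C_j$ be its shared matrix $a\tilde W$, and let $P_j$ be the sum of $V_iV_i^\top$ over its heads. The $P_j$ are mutually orthogonal projections that sum to $I$. By assumption, $C_j=P_jC_jP_j$, and the sum of $V_iO_i$ over the group is $P_jVO$. The layer is therefore
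\[
X\mapsto\Big(\sum_jF_{C_j}(XP_j)\Big)VO.
\]
Up to the orthogonal factor $VO$, this is the orthogonal direct sum of the maps $F_{C_j}$ restricted to the invariant subspaces $\{H:H=HP_j\}$. We have $\sigma_i(XP_j)\le\sigma_i(X)$ for all $i$. Theorem~\ref{thm:main}, with $L=1$ and $W_1=I$, then places the singular values of every block in $[\lambda(\tau_1)^{-1},\lambda(\tau_1)]$.
\end{proof}

\end{document}
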